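\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lb}{\ell_{\mathrm{bit}}}
\newcommand{\thi}{\tau_{\top}}
\newcommand{\tlo}{\tau_{\bot}}
\newcommand{\Lap}{\mathrm{Lap}}

\title{A Short Proof for Fast Differentially Private\\ Frequent-Substring Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ users holds a string of length at most $\ell$ over an alphabet $\Sigma$, and the frequent substrings of the collection are to be published under $\eps$-differential privacy. Guo, Holland and Wu (2026) obtained near-optimal error in $O(n\ell\log|\Sigma|+|\Sigma|)$ time and $O(n\ell+|\Sigma|)$ space. Their proof uses a binary re-encoding, sparse suffix trees of candidates, heavy-light decompositions and the binary tree mechanism. We give a proof that uses none of these. The algorithm grows one trie through $2\lfloor\log\ell\rfloor+1$ noisy histograms. The analysis rests on one observation: the strings that extend exactly $s$ letters beyond a trie form a prefix-free set. The error improves to $O\big(\frac{\ell}{\eps}(\log\ell\,\log\frac{n\ell}{\beta}+\log|\Sigma|)\big)$ for failure probability $\beta$, and the time and space bounds hold on every run.
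\end{abstract}

\section{Introduction}

Recurring phrases, routes and genetic motifs are useful summaries of sequential data, but the sequences they come from belong to individuals. \emph{Differentially private frequent substring mining} asks for a set that contains the common substrings and omits the rare ones, and whose distribution barely depends on any one user. The error of a solution is the gap between the frequencies that count as common and as rare.

Bernardini, Bille, G{\o}rtz and Steiner~\cite{BBGS} showed that the best error for $n$ strings of length $\ell$ is $\ell/\eps$, up to logarithmic factors. Their algorithm takes about $n^2\ell^4$ time and space. Guo, Holland and Wu~\cite{GHW} brought both costs down to near-linear, and we know of no other proof of their result. Both papers estimate the count of every node they explore, by running private prefix-sum counters along heavy paths. Mining, however, only has to locate the point on each path where the counts become small.

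\begin{quote}
\emph{\underline{Research Question}: Are a few plain noisy histograms enough for near-optimal error at near-linear cost?}
\end{quote}

\paragraph{Our Contributions.} We show that logarithmically many suffice.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]
Frequent substrings can be mined under $\eps$-differential privacy in $O(n\ell\log|\Sigma|)$ time and $O(n\ell)$ space. With probability at least $1-\beta$, the error is $O\big(\frac{\ell}{\eps}(\log\ell\,\log\frac{n\ell}{\beta}+\log|\Sigma|)\big)$.
\end{theorem}

The proof imports only the Laplace mechanism, basic composition, and one ordinary suffix tree for exact counting. Table~\ref{tab:comparison} compares the bounds. Corollary~\ref{cor:ghw} recovers the main theorem of~\cite{GHW} with its explicit constants. It spells out two conditions that are implicit there: an upper bound on the lower threshold, and a mild bound on the alphabet size. The statement cannot hold without conditions of this kind (Remark~\ref{rem:conditions}).

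\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Error $\thi-\tlo$ & Time & Space\\
\midrule
\cite{BBGS} & $O\big(\frac{\ell}{\eps}\log\ell\,(\log^2\frac{n\ell}{\beta}+\log|\Sigma|)\big)$ & $\tilde O(n^2\ell^4+|\Sigma|)$ & $O(n^2\ell^4)$\\[3pt]
\cite{GHW} & $O\big(\frac{\ell}{\eps}\log\ell\,\log\lb\,\log(n\lb)\log\frac{n\lb}{\beta}\big)$ & $O(n\lb+|\Sigma|)$ & $O(n\ell+|\Sigma|)$\\[3pt]
Theorem~\ref{thm:main} & $O\big(\frac{\ell}{\eps}(\log\ell\,\log\frac{n\ell}{\beta}+\log|\Sigma|)\big)$ & $O(n\lb)$ & $O(n\ell)$\\
\bottomrule
\end{tabular}
\caption{Bounds under $\eps$-differential privacy, with $\lb=\ell(\lceil\log|\Sigma|\rceil+1)$. The second row is subject to Remark~\ref{rem:conditions}.}
\label{tab:comparison}
\end{table}

\paragraph{Algorithm Overview.}
We keep a trie $T$ of the strings found so far, starting with the frequent letters. A round with step $s$ tests each string that ends exactly $s$ letters beyond $T$ and whose last $s$ letters form a member of $T$. The strings that pass are inserted with their prefixes. The step first doubles up to about $\ell/2$, and then halves back to $1$.

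No tested string is a prefix of another, so a user contributes at most $\ell$ occurrences to a round. Every tested string joins two members of $T$, so the union bound is over polynomially many tests. All but a few tests have the same small chance of passing, so they can be simulated together.

The doubling rounds are those of Bernardini et al.~\cite{BBGS}. The halving rounds are a form of the parallel binary search of Lebeda, Erb, Cebere and Bellet~\cite{LECB}. Simulating the low-count tests together is an idea of Cormode, Procopiuc, Srivastava and Tran~\cite{CPST}. From~\cite{GHW} we keep the use of the lower threshold to cap the number of survivors and to absorb a logarithm in the running time. What we add is a single rule that performs both searches, with $T$ supplying its own extensions.

\paragraph{Organization.}
Sections~\ref{sec:setup} and~\ref{sec:prelim} fix the problem and the standard tools. Section~\ref{sec:algorithm} states the theorem and the algorithm, Section~\ref{sec:analysis} gives the analysis, and Section~\ref{sec:conclusion} concludes. The appendices treat very large alphabets and related work. The main proof does not depend on them.

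\section{Problem Setup}\label{sec:setup}

We use the formulation of~\cite{GHW}.

\subsection{Notation}
Logarithms written $\log$ have base $2$. Let $\ell\ge2$, let $\Sigma^{1:\ell}$ be the set of non-empty strings of length at most $\ell$, and let $\lambda$ be the empty string. Put $\lb\doteq\ell(\lceil\log|\Sigma|\rceil+1)$. A dataset is a tuple $\D=(S_1,\dots,S_n)$ of strings in $\Sigma^{1:\ell}$. For a non-empty string $W$, let $f_S(W)$ count the positions of $S$ at which $W$ occurs, and let $f_\D(W)\doteq\sum_i f_{S_i}(W)$. A non-empty substring of $W$ is at least as frequent as $W$.

\subsection{Privacy Guarantee}
Two datasets are \emph{neighbors} if one arises from the other by replacing one string.

\begin{definition}[Differential Privacy~\cite{DMNS}]
An algorithm $\mathcal M$ is \emph{$\eps$-differentially private} ($\eps$-DP) if $\Pr[\mathcal M(\D)\in E]\le e^{\eps}\Pr[\mathcal M(\D')\in E]$ for all neighbors $\D,\D'$ and all events $E$.
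\end{definition}

\subsection{Differentially Private Frequent Substring Mining}
Fix thresholds $0\le\tlo<\thi$. Call $W$ \emph{frequent} if $f_\D(W)\ge\thi$, and \emph{admissible} if $f_\D(W)>\tlo$.

\begin{definition}[Inclusion-Exclusion Criterion]
A subset of $\Sigma^{1:\ell}$ is a \emph{$(\thi,\tlo)$-IE set} if it contains every frequent string and only admissible strings.
\end{definition}

The task is to output such a set privately. As in~\cite{GHW}, the set is returned as a trie.

\section{Preliminaries}\label{sec:prelim}

A letter, a count or a pointer occupies $O(1)$ words. We take $\Sigma=\{1,\dots,|\Sigma|\}$. Numbering another alphabet by a table, as in~\cite{GHW}, adds $O(|\Sigma|)$ time and space. Arithmetic on reals and exact draws of Laplace or geometric variables take unit time. (A geometric variable is the absolute value of a Laplace variable, rounded up.)

\subsection{Privacy}
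The distribution $\Lap(\sigma)$ has density $e^{-|z|/\sigma}/(2\sigma)$. Thus $Z\sim\Lap(\sigma)$ satisfies $\Pr[|Z|\ge t]=e^{-t/\sigma}$ for $t\ge0$.

\begin{lemma}[Laplace Mechanism~\cite{DMNS}]\label{lem:laplace}
If a vector $F(\D)$ changes by at most $\Delta$ in $L_1$ norm between neighbors, then adding independent $\Lap(\sigma)$ noise to its coordinates is $(\Delta/\sigma)$-DP.
\end{lemma}

\begin{lemma}[Composition~\cite{DR}]\label{lem:composition}
Suppose that mechanisms are run in sequence, and that the $i$-th is $\eps_i$-DP for every fixed value of the earlier outputs. Then any function of their outputs is $(\sum_i\eps_i)$-DP.
\end{lemma}

\subsection{Tries and Suffix Trees}
A \emph{trie} is a finite set of strings that contains $\lambda$ and is closed under taking prefixes. We store its nodes in an array, each with its last letter, a parent pointer and a balanced search tree of children. Moving to a parent, and finding or creating a child, are \emph{trie operations}. Each takes $O(1+\log|\Sigma|)$ time.

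The \emph{suffix tree} of a text ending in a unique symbol is the trie of its suffixes, with non-branching paths contracted to single edges. The number of occurrences of $W$ equals the number of leaves below the point reached by spelling $W$ from the root.

\begin{lemma}[\cite{McC,Ukk}]\label{lem:suffix}
The suffix tree of a text of length $N$ over an ordered alphabet of size $q\ge2$ has $O(N)$ nodes and can be built in $O(N\log q)$ time and $O(N)$ space.
\end{lemma}

\section{Algorithm}\label{sec:algorithm}

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\beta\in(0,1)$, and set
\[
\alpha\doteq\frac{4\ell}{\eps}\cdot\max\Big\{\ln\frac{2|\Sigma|}{\beta},\ \ 4\log\ell\cdot\ln\frac{4n\ell}{\beta}\Big\}.
\]
For all thresholds $\tlo\ge\ell\log\ell$ and $\thi\ge\tlo+2\alpha$, there is an $\eps$-DP algorithm that outputs a $(\thi,\tlo)$-IE set with probability at least $1-\beta$. On every run it takes $O(n\lb)$ time and $O(n\ell)$ space.
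\end{theorem}

\begin{corollary}[Theorem 4.1 of~\cite{GHW}]\label{cor:ghw}
Let
\[
\tau^*\doteq\frac{4\ell}{\eps}\cdot\log\ell\cdot\log(n\lb)\cdot\log\lb\cdot\ln\frac{n\lb}{\beta},
\qquad \thi=9\tau^*,\qquad \tlo\ge\ell\log\lb ,
\]
where \textup{(a)} $\tlo\le\tau^*$ and \textup{(b)} $\frac{\ell}{\eps}\ln\frac{2|\Sigma|}{\beta}\le\tau^*$. There is an $\eps$-DP algorithm that outputs a $(\thi,\tlo)$-IE set with probability at least $1-\beta$, in $O(n\lb+|\Sigma|)$ time and $O(n\ell+|\Sigma|)$ space.
\end{corollary}

\begin{proof}
If $n=1$, no frequency exceeds $\ell\le\tlo$, and we output the empty set. Otherwise $n\ell\ge4$, so $\ln(4n\ell/\beta)\le2\ln(n\ell/\beta)\le\log(n\lb)\ln(n\lb/\beta)$. With (b), this gives $\alpha\le4\tau^*$. By (a), $\tlo+2\alpha\le9\tau^*$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:conditions}
Conditions (a) and (b) are not printed in the theorem of~\cite{GHW}. Condition (a) is used in the proof of their Lemma~5.1, in the step $(9-4)\tau^*\ge4\tau^*+\tlo$.

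Condition (b) holds whenever $2|\Sigma|\le(n\ell)^{4\log(n\ell)}$, because $\eps\tau^*/\ell\ge4\log(n\ell)\ln(n\ell)+\ln(1/\beta)$. This range goes beyond the polynomial-size alphabets assumed for suffix trees in their Section~3.2. Some restriction is unavoidable, since $\tau^*$ depends on $|\Sigma|$ only through $\log\log|\Sigma|$. Appendix~\ref{app:alphabet} shows that (b) is necessary up to constants, and that the statement is false if it is dropped. Theorem~\ref{thm:main} itself holds for every alphabet.
\end{remark}

\subsection{Prior Techniques}
A single histogram over $\Sigma^{1:\ell}$ has two defects: one user affects $\Theta(\ell^2)$ counts, and there are exponentially many counts. Bernardini et al.~\cite{BBGS} avoid both at lengths that are powers of two, by testing concatenations of two shorter survivors. For the other lengths they build a large candidate trie, cut it into heavy paths, and run a binary tree mechanism on each path. Guo et al.~\cite{GHW} make these counters fast. They encode the letters in binary, build a sparse suffix tree of the survivors in each phase, and run the counters online during a pruned search.

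We use the concatenation test for the other lengths too. Its sensitivity stays small even when the tested strings differ in length, provided none is a prefix of another.

\subsection{Overview}
If $\tlo>n\ell$, the empty set is a correct output, so assume $\tlo\le n\ell$. Put
\[
h\doteq\lfloor\log\ell\rfloor,\qquad K\doteq\lfloor n\ell/\tlo\rfloor,\qquad g(W)\doteq\max\{f_\D(W)-\tlo,\,0\}.
\]
Then $h,K\ge1$, and $Kh\le n$ because $\tlo\ge\ell\log\ell$. The \emph{score} $g(W)$ is positive exactly when $W$ is admissible, and it is at least $2\alpha$ when $W$ is frequent.

\begin{definition}[Overhang]
The \emph{overhang} of a string $W$ over a trie $T$ is $|W|-|P|$, where $P$ is the longest prefix of $W$ in $T$.
\end{definition}

\begin{lemma}\label{lem:overhang}
Fix a trie $T$ and $s\ge1$, and let $X$ be the set of strings with overhang $s$. Then
\begin{enumerate}
\item[(i)] at most $K$ members of $X$ are admissible;
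\item[(ii)] the vector $(g(W))_{W\in X}$ changes by at most $2\ell$ in $L_1$ norm between neighbors.
\end{enumerate}
Taking $T=\{\lambda\}$, both claims hold for the set of all strings of length $s$.
\end{lemma}

\begin{proof}
Appending a letter to a string outside $T$ raises its overhang by one. So no member of $X$ is a proper prefix of another, and at most one member occurs at any given position of a string $S$. Hence $\sum_{W\in X}f_S(W)\le\ell$ for every $S\in\Sigma^{1:\ell}$. The frequencies in $X$ therefore total at most $n\ell$, which gives (i). Replacing $S$ by $S'$ changes $g(W)$ by at most $f_S(W)+f_{S'}(W)$, which gives (ii).
\end{proof}

Given $T$ and a step $s$, call $(P,Q)\in T\times T$ a \emph{candidate} if $|Q|=s$, $|PQ|\le\ell$, and $P$ is the longest prefix of $PQ$ in $T$. Distinct candidates spell distinct strings $PQ$, all of overhang $s$. Define the score of a pair by
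\[
g_s(P,Q)\doteq\begin{cases}g(PQ)&\text{if $(P,Q)$ is a candidate,}\\ 0&\text{otherwise.}\end{cases}
\]
The pairs that are not candidates are included only because $T\times T$ is easy to index.

Algorithm~\ref{alg:main} is the whole procedure. It consists of one \emph{letter round}, $h$ \emph{doubling rounds} and $h$ \emph{halving rounds}. Every occurrence of $\Lap$ is an independent draw for each letter or pair. Section~\ref{sec:performance} shows how to sample $A$ without visiting all of them.

\begin{algorithm}[ht]
\DontPrintSemicolon
$A\gets\{a\in\Sigma:\ g(a)+\Lap(4\ell/\eps)\ge\alpha\}$\;
\lIf{$|A|>K$}{\Return $\emptyset$}
$T\gets\{\lambda\}\cup A$\;
\For{$s=1,2,4,\dots,2^{h-1}$, and then $s=2^{h-1},\dots,4,2,1$}{
  $A\gets\{(P,Q)\in T\times T:\ g_s(P,Q)+\Lap(8\ell h/\eps)\ge\alpha\}$\;
  \lIf{$|A|>K$}{\Return $\emptyset$}
  $T\gets T\cup\{\text{prefixes of }PQ:\ (P,Q)\in A\text{ is a candidate}\}$\;
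}
\Return $T\setminus\{\lambda\}$\;
\caption{Frequent substrings by doubling and halving}
\label{alg:main}
\end{algorithm}

For example, let $\ell=7$, so that the steps are $1,2,2,1$, and let the dataset consist of many copies of \texttt{abcdefg}. The letter round finds \texttt{a}. The next four rounds extend it to \texttt{ab}, \texttt{abcd}, \texttt{abcdef} and \texttt{abcdefg}. The extensions \texttt{cd} and \texttt{ef} entered $T$ in the same round as \texttt{ab}.

A round with step $s$ adds at most $Ks$ nodes. So on every run,
\begin{equation}\label{eq:size}
|T|\le1+K+2K(2^h-1)\le2K\ell .
\end{equation}

\section{Analysis}\label{sec:analysis}

The three lemmas of this section together prove Theorem~\ref{thm:main}.

\subsection{Correctness}

\begin{lemma}
With probability at least $1-\beta$, Algorithm~\ref{alg:main} returns a $(\thi,\tlo)$-IE set.
\end{lemma}

\begin{proof}
The letter round uses $|\Sigma|$ noise variables. By~\eqref{eq:size} and $Kh\le n$, the other rounds use at most $2h(2K\ell)^2\le8n^2\ell^2$. Imagine all of them drawn in advance. By the choice of $\alpha$, the probability that one has absolute value at least $\alpha$ is at most
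\[
|\Sigma|\cdot\frac{\beta}{2|\Sigma|}+8n^2\ell^2\Big(\frac{\beta}{4n\ell}\Big)^2\le\beta .
\]
Assume that none does. Then in every round, $A$ contains all items of score at least $2\alpha$ and no item of score $0$.

\emph{Exclusion.} Every selected item is an admissible letter, or a candidate that spells an admissible string. By Lemma~\ref{lem:overhang}(i), $|A|\le K$, so the algorithm does not stop early. Non-empty prefixes of admissible strings are admissible, so every output string is admissible.

\emph{Inclusion.} We use the following fact.
\begin{quote}
$(\ast)$ Suppose $T$ contains all frequent strings of length $s$, and $W$ is frequent with overhang at least $s$. Then a round with step $s$ lowers the overhang of $W$ by at least $s$.
\end{quote}
Indeed, let $P$ be the longest prefix of $W$ in $T$, and let $Q$ be the next $s$ letters of $W$. As $Q$ is frequent, it lies in $T$, so $(P,Q)$ is a candidate. As $PQ$ is frequent, it is inserted.

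When the doubling round with step $s$ begins, $T$ contains all frequent strings of length $s$ and no string longer than $s$. For $s=1$ the letter round ensures this. If it holds for $s$, then every frequent string of length $2s$ has overhang exactly $s$ and is inserted by $(\ast)$, while nothing longer than $2s$ is inserted. So it holds for $2s$.

After the doubling rounds, $T$ thus contains all frequent strings of lengths $1,2,4,\dots,2^h$. Since $\ell<2^{h+1}$, every frequent string now has overhang less than $2^h$. Overhangs never increase, so by $(\ast)$ the halving round with step $s$ turns an overhang less than $2s$ into one less than $s$. After the last round, every frequent string has overhang $0$ and lies in $T$.
\end{proof}

\subsection{Privacy}

\begin{lemma}
Algorithm~\ref{alg:main} is $\eps$-DP.
\end{lemma}

\begin{proof}
Consider a round, and fix the sets $A$ of all earlier rounds. They determine whether the round is run, the trie $T$, and which pairs are candidates. By Lemma~\ref{lem:overhang}(ii), the score vector of the round changes by at most $2\ell$ in $L_1$ norm between neighbors. By Lemma~\ref{lem:laplace}, the letter round is $(\eps/2)$-DP and each of the other $2h$ rounds is $(\eps/(4h))$-DP. The output is a function of the sets $A$, so Lemma~\ref{lem:composition} completes the proof.
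\end{proof}

\subsection{Performance}\label{sec:performance}

\begin{lemma}
Algorithm~\ref{alg:main} can be implemented, with exactly the same output distribution, in $O(n\lb)$ time and $O(n\ell)$ space on every run.
\end{lemma}

\begin{proof}
\emph{Exact counts.} Let $H$ be the trie consisting of $\lambda$ and the admissible strings, labeled with their scores. By Lemma~\ref{lem:overhang}(i) it has at most $K$ nodes at each depth, so $|H|\le K\ell+1$. Build the suffix tree of $S_1\#S_2\#\cdots\#S_n\$$, where $\#$ and $\$$ are new symbols, and count the leaves below each node. Starting at the root, copy letter by letter the edges with more than $\tlo$ leaves below them, ending a branch when a new symbol is met. This produces $H$. By Lemma~\ref{lem:suffix} and $K\le n$, it takes $O(n\lb)$ time and $O(n\ell)$ space.

The score of a letter is now one lookup in $H$. The score of a pair takes $O(\ell)$ trie operations: spell $P$ and $Q$, check their lengths, check that $P$ has no child in $T$ labeled by the first letter of $Q$, and look up $PQ$ in $H$.

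\emph{Items of positive score.} A round has at most $K$ of these, by Lemma~\ref{lem:overhang}(i). We list them and draw their noise directly. In the letter round they are the children of the root of $H$. In a round with step $s$, traverse $H$ while maintaining the longest prefix $P\in T$ of the current string, at $O(1)$ trie operations per node. At each of the at most $K$ nodes of overhang $s$, look up the last $s$ letters $Q$ in $T$, and list $(P,Q)$ if $Q$ is found. This takes $O(K\ell)$ trie operations.

\emph{Items of score zero.} Each of these enters $A$ independently with the same probability $p=\frac12e^{-\alpha/\sigma}$, where $\sigma$ is the noise scale of the round. Number all items of the round consecutively, using array positions in the case of pairs. Move through the numbers by independent geometric jumps of parameter $p$, which visits each item independently with probability $p$. Compute the score of each visited item, and add the item to $A$ if the score is $0$. As soon as $|A|>K$, return $\emptyset$. At most $K$ visited items have positive score and at most $K+1$ have score $0$, so this also takes $O(K\ell)$ trie operations.

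\emph{Total.} Identifying the candidates in $A$ and then inserting them takes another $O(K\ell)$ trie operations. The $2h+1$ rounds therefore use $O(hK\ell)\subseteq O(n\ell)$ trie operations, which is $O(n\lb)$ time. By~\eqref{eq:size}, they need $O(K\ell)\subseteq O(n\ell)$ space.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Grouping strings by their overhang reduces private frequent substring mining to $2\lfloor\log\ell\rfloor+1$ sparse histograms. This gives the theorem of Guo, Holland and Wu with a shorter proof and a smaller error. The algorithm releases only the set of strings, which is what that theorem asks for. Unlike the algorithms of~\cite{BBGS,GHW}, it does not also produce a frequency estimate for each of them. We do not know whether the factor $\log\ell$, which comes from composing the rounds, can be removed.

\appendix

\section{Deferred Proof from Section~\ref{sec:algorithm}}\label{app:alphabet}

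We justify the claim of Remark~\ref{rem:conditions} about condition (b). The proof is a standard packing argument~\cite{HT}. A closely related bound is~\cite[Theorem~5]{BBGS}.

\begin{proposition}
Let $|\Sigma|\ge2$, $\beta\le\frac12$ and $0\le\tlo<\thi\le n\ell$. If an $\eps$-DP algorithm outputs a $(\thi,\tlo)$-IE set with probability at least $1-\beta$ on every dataset, then $\eps\lceil\thi/\ell\rceil\ge\ln\frac{|\Sigma|}{4\beta}$.
\end{proposition}

\begin{proof}
Let $m=\lceil\thi/\ell\rceil\le n$. Fix a letter $z$, and let $\D_0$ consist of $n$ copies of $z$. For each letter $a\ne z$, obtain $\D_a$ by replacing $m$ of them with $a^\ell$. Let $E_a$ be the event that the one-letter strings in the output, apart from $z$, are exactly $\{a\}$. This event has probability at least $1-\beta$ on $\D_a$, and hence at least $e^{-\eps m}(1-\beta)$ on $\D_0$. The events $E_a$ are disjoint, and each is a failure on $\D_0$. Therefore $\beta\ge(|\Sigma|-1)(1-\beta)e^{-\eps m}\ge|\Sigma|e^{-\eps m}/4$.
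\end{proof}

Take the thresholds of Corollary~\ref{cor:ghw} under (a), in the non-trivial case $9\tau^*\le n\ell$. Then $\tau^*\ge\ell$, so $\lceil9\tau^*/\ell\rceil\le10\tau^*/\ell$. For $\beta\le\frac12$ and $|\Sigma|\ge2$, every algorithm thus needs
\[
\frac{\ell}{\eps}\ln\frac{|\Sigma|}{4\beta}\le10\,\tau^*,
\]
which is (b) up to constants. This inequality can fail. With $\ell=2$, $\eps=1$, $\beta=\frac12$, $|\Sigma|=2^n$ and $\tlo=\ell\log\lb$, the left side is $\Theta(n)$, whereas $\tau^*=\Theta(\log^3n)$.

\section{Related Work}

\paragraph{Substring and $q$-gram Mining.}
Finding repeated substrings by doubling their length goes back to Karp, Miller and Rosenberg~\cite{KMR}. Bernardini et al.~\cite{BBGS} gave the private version. They also observed that one string affects only the $\ell$ trie paths spelled by its suffixes, which underlies Lemma~\ref{lem:overhang}. Kim et al.~\cite{KGKY} extend candidates one symbol at a time under approximate differential privacy, and they too sample from a candidate set that is too large to list.

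\paragraph{Frequent Nodes in Trees.}
In this line of work, a user contributes one root-to-leaf path of a public tree. PrivTree~\cite{ZXX} explores the tree from the top, and clamps its scores from below as we do. Lumberjack~\cite{LECB} tests a middle level, propagates the answers up and down, and recurses, so that a path meets logarithmically many tests. BetweenCut~\cite{BCXY} improves its dependence on the height under approximate differential privacy. Lebeda and Wu~\cite{LW} obtain the optimal pure-DP error through an exponential mechanism whose loss is supported on antichains. They also analyze Lumberjack combined with sparse histograms as a baseline.

These results do not directly give Theorem~\ref{thm:main}. The tree of all strings has $|\Sigma|^\ell$ leaves and each user contributes $\ell$ paths, so even the optimal bound of~\cite{LW} becomes $O(\ell^2\log|\Sigma|/\eps)$ for constant $\beta$. Algorithm~\ref{alg:main} avoids the second factor of $\ell$ by requiring each extension $Q$ to be a string that it has already found.

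\end{document}
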